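# Sensitive and Blackwell optimality on a general state space: existence, and the number of limits needed for approximation

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

The average costs and the bias of a stationary strategy are the first two coefficients in the expansion of its discounted costs in powers of the interest rate. A sensitive optimal strategy minimizes these two lexicographically. Minimizing the first $n+2$ coefficients gives $n$-discount optimality, and minimizing all of them gives Blackwell optimality. With finitely many states and actions such strategies exist and can be computed in finitely many steps (Blackwell [1], Miller and Veinott [12], Veinott [16]). In finite communicating problems they can even be learned from noisy data by one passage to the limit, whatever the order (Boone and Tuynman [3]).

For a general state space, Wijngaard [17] proved an existence theorem for sensitive optimal strategies and ended with the problem of approximating them. His strategies form a compact set in the operator norm. Together with the product property, this leaves a real choice in only countably many states of a Borel space. Blackwell optimal strategies were later obtained by Dekker and Hordijk [6] for a countable state space, and by Yushkevich [18] and Hordijk and Yushkevich [9] for Borel spaces with transition densities and one ergodic set. In [6] and [9] the costs may be unbounded.

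We treat both existence and approximation. Section 2 assumes bounded lower semicontinuous costs, compact upper semicontinuous action sets, weakly continuous transitions and uniformly bounded deviation operators. Densities are not needed and the number of ergodic sets is arbitrary. We prove that some stationary strategy is Blackwell optimal, in the pointwise sense of [6], among all strategies. If the costs and action sets are continuous, the optimal coefficient of order $n$ is obtained from continuous functions by $n+1$ successive limits.

The main result is that none of these limits can be saved. In sections 3 and 4 we construct a single partially observed problem with finitely many states and actions and rational data, which stops with probability $\frac12$ in each period. On its simplex of state distributions:

- the optimal coefficient of order $n$ has Baire class exactly $n+1$, and no Blackwell optimal stationary strategy has finite Baire class;
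- deciding whether an action is $n$-discount optimal in a rational state is $\Pi^0_{n+2}$-complete;
- the truth of any sentence of first-order arithmetic reduces to the Blackwell optimality of an action in a rational state;
- some algorithm eventually recommends only sensitive optimal actions in each rational state, but none does so for 1-discount optimality.

Undecidability of partially observed problems is known (Paz [13], Blondel and Canterini [2], Madani, Hanks and Condon [11]). So is completeness at the second arithmetical level for probabilistic Büchi automata (Chadha, Sistla and Viswanathan [4]). On the other hand, a Doeblin condition makes the long-run value approximable (Chatterjee, Lurie, Saona and Ziliotto [5]). Our example has computable optimal average costs and nevertheless reaches every arithmetical level.

From the automata literature we borrow the comparison of words by a squared difference of digit expansions [2], [13], and the passage from signed to stochastic matrices (Turakainen [15]). Counting nested limits follows Hansen [8]. Refining a topology to make a Borel function continuous is a standard device (Kechris [10], section 13).

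## 1. Preliminaries

The state space $V$ and the action space $D$ are Borel spaces, that is, homeomorphic to Borel subsets of complete separable metric spaces. The admissible pairs form a set $K\subset V\times D$ with nonempty sections $K(u)$. The transition probability is $P(u,a,\cdot)$ and the one-period costs are $c(u,a)$. We write $(Pf)(u,a)=\int f(v)P(u,a,dv)$, and regard functions on $V$ also as functions on $K$. Norms are supremum norms and the corresponding operator norms.

A *strategy* $\pi$ is Borel measurable and may be randomized and history dependent. A *stationary strategy* is a Borel map $\alpha$ with $\alpha(u)\in K(u)$. It has a transition probability $P_\alpha$, and we put $k_\alpha(u)=k(u,\alpha(u))$. For a bounded Borel function $k$ and an interest rate $0<\rho\le1$, let $\beta=1/(1+\rho)$ and
$$J_\rho(\pi,k)(u)=\mathbb E^\pi_u\sum_{t=0}^\infty\beta^{t+1}k(u_t,a_t).$$
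For every bounded Borel function $f$ on $V$, telescoping gives
$$J_\rho(\pi,k)=f+J_\rho\big(\pi,\;k+Pf-(1+\rho)f\big).\tag{1}$$

For $n\ge-1$, a strategy $\pi$ is *$n$-discount optimal at $u$* if for every strategy $\pi'$
$$\liminf_{\rho\downarrow0}\rho^{-n}\big(J_\rho(\pi',c)(u)-J_\rho(\pi,c)(u)\big)\ge0 .$$
It is *Blackwell optimal at $u$* if for every $\pi'$ this difference is nonnegative for all small $\rho$. How small may depend on $u$ and $\pi'$. If no state is mentioned, all states are meant. Sensitive optimality is the case $n=0$.

Let $\tau$ be a topology that makes $V$ a Borel space with the same Borel sets. A set $H\subset K$ with nonempty sections is called *$\tau$-regular* if

- whenever $u_i\to u$ in $\tau$ and $a_i\in H(u_i)$, a subsequence of $(a_i)$ converges to a point of $H(u)$;
- for every bounded $\tau$-continuous $f$, the function $Pf$ is continuous on $H$, with $\tau$ used in the first coordinate.

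Such a set is Borel and has compact sections. We write $\min_H$ for the minimum over $a\in H(u)$, and $J^H_\rho(k)$ for the infimum of $J_\rho(\pi,k)$ over the strategies that use only pairs in $H$. Lower semicontinuous is abbreviated to lsc. The following elementary fact is used several times.

**(M)** If lsc functions on a compact set increase to a limit, possibly with infinite values, then their minima increase to the minimum of the limit.

**Lemma 1.** Let $H$ be $\tau$-regular and let $k$ be bounded and $\tau$-lsc on $H$.

*i* The function $J^H_\rho(k)$ is $\tau$-lsc and is attained in all states by one stationary strategy. It is the only bounded Borel solution of $(1+\rho)f=\min_H(k+Pf)$.

*ii* If bounded $\tau$-lsc functions $k_i$ increase to $k$, then $J^H_\rho(k_i)$ increases to $J^H_\rho(k)$.

**Proof.** Part *i* is the standard theorem on semicontinuous discounted problems, see [7]. Uniqueness holds because the equation defines a contraction. By (M), the limit in *ii* solves this equation. □

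**Lemma 2.** Suppose that $P^*_\alpha$ is a transition probability with $\|\sum_{t<N}(P^t_\alpha-P^*_\alpha)\|\le C$ for all $N$. Then there is an operator $G_\alpha$, the *deviation operator*, such that $\|G_\alpha\|\le C$ and
$$\|J_\rho(\alpha,k)-\rho^{-1}P^*_\alpha k_\alpha-G_\alpha k_\alpha\|\le C^2\rho\|k\| .$$
For $\rho<1/C$ we have $J_\rho(\alpha,k)=\rho^{-1}P^*_\alpha k_\alpha+\sum_{n\ge0}(-\rho)^nG_\alpha^{n+1}k_\alpha$.

**Proof.** The operator $P_\alpha^*$ is the norm limit of the Cesàro means of the powers of $P_\alpha$. So it is a projection, and $P_\alpha P^*_\alpha=P^*_\alpha P_\alpha=P^*_\alpha$. Put
$$G(\rho)=\sum_t\beta^{t+1}(P_\alpha^t-P_\alpha^*)=(1+\rho-P_\alpha)^{-1}(1-P_\alpha^*).$$
Summation by parts gives $\|G(\rho)\|\le C$, and the resolvent identity gives $G(\rho)-G(\lambda)=(\lambda-\rho)G(\lambda)G(\rho)$. Hence $G_\alpha=\lim_{\lambda\downarrow0}G(\lambda)$ exists and $G(\rho)=G_\alpha-\rho G_\alpha G(\rho)$. This proves the estimate, and iteration gives the series. □

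In particular, $P^*_\alpha c_\alpha$ is the function of average costs and $G_\alpha c_\alpha$ is the bias.

A real function is of *class $0$* if it is continuous. It is of *class $m+1$* if it is a pointwise limit of a sequence of functions of class $m$. A function on a metric space is of class $m$ if and only if the inverse images of open sets belong to the Borel class $\mathbf\Sigma^0_{m+1}$ ([10], 24.3 and 24.10). The Cantor space contains, for each $m\geq1$, a $\mathbf\Sigma^0_m$ set that is not $\mathbf\Pi^0_m$ ([10], 22.4). For the arithmetical classes $\Sigma^0_m,\Pi^0_m$, the iterated halting problems $\emptyset^{(m)}$, Post's theorem and the limit lemma we refer to Soare [14].

## 2. Existence of sensitive optimal and Blackwell optimal strategies

Throughout this section we assume the following.

*i* $K$ is regular for the given topology of $V$.

*ii* $c$ is bounded and lsc.

*iii* The hypothesis of lemma 2 holds for all stationary strategies, with one constant $C$.

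Condition *iii* replaces the norm compactness and the closedness hypothesis of [17]. It allows periodicity and any number of ergodic sets. It holds, for instance, if all the measures $P(u,a,\cdot)$ dominate one nonzero measure.

The optimal coefficient of each order enters the costs of the next order with a minus sign, which destroys lower semicontinuity. We repair this by making the coefficient continuous in a finer topology. The next lemma shows that weak continuity survives this change on the set of optimal actions.

**Lemma 3.** Let $H$ be $\tau$-regular. Let $k$ and $y$ be bounded and $\tau$-lsc, with $y=\min_H(k+Py)$. Let $H'$ be the set of pairs at which the minimum is attained, and let $\tau'$ be the weakest topology that contains $\tau$ and makes $y$ continuous. Then $H'$ is $\tau'$-regular.

**Proof.** The space $(V,\tau')$ is homeomorphic to the graph of $y$, so it is a Borel space with the same Borel sets. Let $u_i\to u$ in $\tau'$ and $a_i\in H'(u_i)$. Along a subsequence, $a_i$ converges to some $a\in H(u)$. It therefore suffices to show that $a_i\to a$ implies both $a\in H'(u)$ and the weak convergence for $\tau'$ of $\mu_i=P(u_i,a_i,\cdot)$ to $\mu=P(u,a,\cdot)$.

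The functions $k$ and $Py$ are $\tau$-lsc on $H$, so
$$y(u)=\lim_i\,(k+Py)(u_i,a_i)\ge(k+Py)(u,a)\ge y(u).$$
Thus $a\in H'(u)$. Moreover each of the two lsc terms must converge to its value at $(u,a)$. In particular $\int y\,d\mu_i\to\int y\,d\mu$.

Choose bounded $\tau$-continuous functions $f_j$ that increase to $y$. Let $\varphi$ be bounded and 1-Lipschitz on $(V,\tau)\times\mathbb R$. Then
$$\int|\varphi(v,y(v))-\varphi(v,f_j(v))|\,\mu_i(dv)\le\int(y-f_j)\,d\mu_i\ \longrightarrow\ \int(y-f_j)\,d\mu\qquad(i\to\infty).$$
The last integral tends to $0$ as $j\to\infty$, and $\varphi(v,f_j(v))$ is $\tau$-continuous. Hence the images of $\mu_i$ under $v\mapsto(v,y(v))$ converge weakly to the image of $\mu$. All these measures are carried by the graph of $y$, so they converge weakly on the graph. □

**Lemma 4.** Let $H$ be $\tau$-regular, let $k,k'$ be bounded and $\tau$-lsc on $H$, and put $k_\rho=k+\rho k'$. Suppose that $F_\rho=J^H_\rho(k_\rho)$ is bounded, uniformly in $\rho$. Then $y=\lim_{\rho\downarrow0}F_\rho$ exists pointwise, is $\tau$-lsc and satisfies $y=\min_H(k+Py)$. If $H'$ is as in lemma 3, then $J^{H'}_\rho(k'-y)$ is again bounded, uniformly in $\rho$.

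**Proof.** By lemma 2 there is a constant $C_1$ such that for every stationary $\alpha$ in $H$
$$\|J_\rho(\alpha,k_\rho)-\rho^{-1}\gamma_\alpha-\eta_\alpha\|\le C_1\rho ,\tag{2}$$
where $\gamma_\alpha=P^*_\alpha k_\alpha$ and $\eta_\alpha=G_\alpha k_\alpha+P^*_\alpha k'_\alpha$. Since $F_\rho$ is bounded below, $\gamma_\alpha\ge0$. Therefore
$$J_\lambda(\alpha,k_\lambda)\le J_\rho(\alpha,k_\rho)+2C_1\lambda\qquad(\rho\le\lambda),\tag{3}$$
and so $F_\lambda\le F_\rho+2C_1\lambda$. It follows that $y$ exists. It also follows that, with $\rho_i=2^{-i}$, the $\tau$-lsc functions $\tilde F_i=F_{\rho_i}-4C_1\rho_i$ increase to $y$. By lemma 1, $\tilde F_i-\min_H(k+P\tilde F_i)$ tends to $0$ uniformly. Now (M) gives the equation for $y$.

For strategies in $H'$, formula (1) gives
$$J_\rho(\pi,k_\rho)=y+\rho J_\rho(\pi,k'-y).\tag{4}$$
It is therefore enough to prove, for each $\lambda\in(0,1]$, that
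$$y-C_1\lambda\le J^{H'}_\lambda(k_\lambda)\le y+2C_1\lambda .$$

By lemmas 3 and 1, the middle term is attained by a stationary $\alpha$ in $H'$. The right side of (4) is bounded in $\rho$, so $\gamma_\alpha=0$. Then $\eta_\alpha=\lim_\rho J_\rho(\alpha,k_\rho)\ge y$, and (2) gives the lower bound.

For the upper bound, define the following nonnegative functions on $H$:
$$\psi_\rho=k_\rho+PF_\rho-(1+\rho)F_\rho,\qquad\psi=k+Py-y .$$
Fix an integer $N\ge0$ and let $\rho\le\lambda$. A stationary strategy that attains $F_\rho$ uses only pairs with $\psi_\rho=0$. Hence, by (1) and (3),
$$J^H_\lambda\big(k_\lambda+Nk_\rho+N(\lambda-\rho)F_\rho\big)-NF_\rho=J^H_\lambda(k_\lambda+N\psi_\rho)\le F_\rho+2C_1\lambda .$$
For $\rho=\rho_i$, the costs on the left differ uniformly by $O(\rho_i)$ from $k_\lambda+Nk+N\lambda\tilde F_i$. Lemma 1*ii* and (1) then give
$$f_N:=J^H_\lambda(k_\lambda+Nk+N\lambda y)-Ny=J^H_\lambda(k_\lambda+N\psi)\le y+2C_1\lambda .$$
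So the $f_N$ increase to a bounded function $f\le y+2C_1\lambda$. Lemma 1, applied to $f_N+Ny$, shows that this function is $\tau$-lsc and that
$$(1+\lambda)f_N=\min\nolimits_H(k_\lambda+N\psi+Pf_N).$$
For fixed $u$, the function being minimized equals $k_\lambda+Nk+P(f_N+Ny)-Ny(u)$, so it is lsc in the action. As $N\to\infty$ it increases to $k_\lambda+Pf$ on $H'(u)$ and to $+\infty$ elsewhere. By (M), $(1+\lambda)f=\min_{H'}(k_\lambda+Pf)$. Hence $f=J^{H'}_\lambda(k_\lambda)$. □

Put $c_0=c$ and $c_n=0$ for $n\neq0$. Put also $y_{-2}=0$ and $H_{-2}=K$.

**Theorem 5.** Under conditions *i–iii* there are bounded Borel functions $y_n$ and sets $H_n$, $n\ge-1$, such that
$$y_n=\min\nolimits_{H_{n-1}}(c_n-y_{n-1}+Py_n),\tag{5}$$
$H_n$ is the set of pairs attaining this minimum, and the following statements hold.

(a) A strategy is Blackwell optimal at $u$ if and only if, starting from $u$, it almost surely uses only pairs in $H_\infty=\bigcap_nH_n$. Its discounted costs are then $\sum_{n\ge-1}\rho^ny_n(u)$ for $\rho<1/C$.

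(b) There is a stationary Blackwell optimal strategy. It is $n$-discount optimal for every $n$, and in particular sensitive optimal.

(c) If moreover $c$ and $u\mapsto K(u)$ are continuous, then $y_n$ is of class $n+1$.

**Proof.** Write $k_n=c_n-y_{n-1}$. Let $\tau_n$ be generated by the given topology and the functions $y_j$, $j\le n$. We show by induction on $n\ge-1$ that $H_{n-1}$ is $\tau_{n-1}$-regular, that $J_\rho^{H_{n-1}}(k_n+\rho c_{n+1})$ is uniformly bounded, and that
$$J_\rho(\pi,c)(u)=\sum_{j=-1}^{n-1}\rho^jy_j(u)+\rho^nJ_\rho(\pi,k_n+\rho c_{n+1})(u)\tag{6}$$
whenever $\pi$, starting from $u$, almost surely stays in $H_{n-1}$. For $n=-1$ this is clear, since $k_{-1}=0$. For the induction step, apply lemmas 4 and 3 with $k=k_n$ and $k'=c_{n+1}$, and call the resulting objects $y_n$ and $H_n$. Since $k'-y_n=k_{n+1}$ and $c_{n+2}=0$, these lemmas and (4) give the three assertions for $n+1$.

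The set $H_\infty$ is Borel and has nonempty compact sections. So it contains the graph of a stationary strategy $\alpha$ ([10], 18.18). For $n\ge1$ the last term of (6) is at most $\rho^{n-1}\|y_{n-1}\|$ in absolute value. Hence the $y_n$ are the coefficients of the series of lemma 2 for $\alpha$, and $\|y_n\|\le C^{n+1}\|c\|$. For $\rho<1/C$ the last term of (6) therefore tends to $0$ as $n\to\infty$. Thus every strategy that stays in $H_\infty$ has the costs $\sum\rho^ny_n(u)$.

Suppose that $\pi$ leaves $H_\infty$ with positive probability. Let $n$ be the least index such that $\pi$ leaves $H_n$ with positive probability. Use the notation of lemma 4 for step $n$. By (1), the last term of (6) equals $\rho^n\big(F_\rho+J_\rho(\pi,\psi_\rho)\big)(u)$. Since $F_\rho\to y_n$ and $0\le\psi_\rho\to\psi$, Fatou's lemma gives
$$\liminf_{\rho\downarrow0}\rho^{-n}\big(J_\rho(\pi,c)-J_\rho(\alpha,c)\big)(u)\ge\mathbb E^\pi_u\sum_t\psi(u_t,a_t)>0 .$$
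This proves (a) and (b).

Under the hypothesis of (c), the contraction of lemma 1 preserves continuity, so $J^K_\rho(c)$ is continuous. By lemma 2, $\rho J^K_\rho(c)$ converges uniformly. Hence $y_{-1}$ is continuous. Suppose that $y_{-1},\dots,y_{n-1}$ are of class $n$. Then all $\tau_{n-1}$-open sets are $\mathbf\Sigma^0_{n+1}$. As $y_n$ is $\tau_{n-1}$-lsc, the sets $\{y_n>s\}$ are $\mathbf\Sigma^0_{n+1}$ and the sets $\{y_n<s\}$ are $\mathbf\Sigma^0_{n+2}$. So $y_n$ is of class $n+1$. □

**Example.** Consider an inventory with capacity $L$, lost sales and a fixed ordering cost, all other costs being continuous. If the demand is at least $L$ with positive probability, conditions *i–iii* hold. The demand distribution is otherwise arbitrary and may have atoms.

## 3. A programmable problem with finite data

A *linear problem* is given by a finite action set $D$, stochastic $M\times M$ matrices $S_a$ and column vectors $\theta_a\in[-1,1]^M$, all rational. Its state space consists of the simplex $\Delta$ of probability row vectors and two absorbing states $\oplus$ and $\ominus$. The costs are $0$ on $\Delta$, $+1$ in $\oplus$ and $-1$ in $\ominus$. From $u\in\Delta$, action $a$ leads to
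$$uS_a,\quad\oplus,\quad\ominus\qquad\text{with probabilities}\qquad\tfrac12,\quad\tfrac14(1+u\theta_a),\quad\tfrac14(1-u\theta_a).$$
This is the usual reformulation of a problem with $M+2$ states in which only the absorbing states are observed. All the hypotheses of theorem 5 hold, including those of (c), with $C=4$. Each $P_\alpha$ is quasi-compact and has exactly two ergodic sets.

Until absorption, the history is determined by the actions. So a strategy started in $u\in\Delta$ is a mixture of action sequences $\omega=a_0a_1\dots$, and
$$J_\rho(\omega,c)(u)=\frac\beta{2\rho}\sum_{t\ge0}\Big(\frac\beta2\Big)^tuS_{a_0}\cdots S_{a_{t-1}}\theta_{a_t}=:\sum_{j\ge-1}\rho^jy_j(u,\omega).\tag{7}$$
The sum over $t$ converges uniformly in $\omega$ for complex $|\rho|\le\frac13$, and the coefficients are continuous in $\omega$. Hence $(y_{-1}(u),\dots,y_n(u))$ is the lexicographic minimum of $(y_{-1}(u,\omega),\dots,y_n(u,\omega))$. A strategy is $n$-discount optimal at $u$ if and only if almost all of its sequences attain this minimum. It is Blackwell optimal if and only if this holds for all $n$.

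We call an *action* optimal at $u$, in any of these senses, if some optimal sequence begins with it. The lexicographically best sequence beginning with $a$ has the costs $\beta\sum_j\rho^j(Py_j)(u,a)$. Therefore
$$a\text{ is $n$-discount optimal at }u\iff(Py_j)(u,a)=y_j(u)+y_{j-1}(u)\ \text{ for }-1\le j\le n.\tag{8}$$

It is easier to build examples from signed matrices.

**Lemma 6.** Let $N_a$, $a\in D$, be rational $d\times d$ matrices whose absolute row sums are at most $\frac12$, and let $\ell_a$ be rational column vectors. For row vectors $x$ with $\sum|x_i|\le1$ put
$$W(x,\omega,\beta)=\sum_{t\ge0}\beta^t\,xN_{a_0}\cdots N_{a_{t-1}}\ell_{a_t}.$$
Then there are a linear problem, a constant $\kappa>0$ and a continuous map $x\mapsto u(x)\in\Delta$ such that
$$\rho J_\rho(\omega,c)(u(x))=\kappa\beta\,W(x,\omega,\beta).$$
For rational $x$, the state $u(x)$ is rational and can be computed from $x$.

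**Proof.** After scaling we may assume that the entries of the $\ell_a$ lie in $[-1,1]$. Index the rows and columns of $S_a$ by $0,\pm1,\dots,\pm d$. From $\pm i$, let $S_a$ lead to $\pm\operatorname{sgn}(N_a(i,j))\,j$ with probability $2|N_a(i,j)|$, and to $0$ with the remaining probability. From $0$ it leads to $0$. Put $\theta_a(\pm i)=\pm\ell_a(i)$ and $\theta_a(0)=0$. Let $u(x)$ have mass $x_i^+$ in $i$, mass $x_i^-$ in $-i$, and the rest in $0$.

The linear map given by $(\Lambda u)_i=u(i)-u(-i)$ satisfies $\Lambda u(x)=x$, $\Lambda(uS_a)=2(\Lambda u)N_a$ and $u\theta_a=(\Lambda u)\ell_a$. Now apply (7). □

Our problem will force the decision maker to recite an infinite program. To obtain rational states, this program must be generated from finite data. We use the classical encoding of computations that underlies Post's correspondence problem.

Let $I$ be a finite set of *instructions*, one of which is called *idle*. A *transducer* has a finite set of control states and a finite alphabet $\Gamma\supset I$. On reading a letter it changes its control state, writes a nonempty word over $\Gamma$ and issues one instruction. For an initial control state $q$ and a finite or infinite word $\gamma$, let $h(q,\gamma)$ be the word written and $\iota(q,\gamma)$ the word issued.

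If $w$ is a nonempty finite word, the equation
$$\gamma=w\,h(q,\gamma)\tag{9}$$
has exactly one infinite solution, because the first $t$ letters of $\gamma$ determine the first $t+1$ letters of the right side.

**Lemma 7.** There is a transducer with the following properties.

(a) It has a control state $q^*$ with $\iota(q^*,\sigma)=\sigma$ for all $\sigma\in I^{\mathbb N}$.

(b) From a program that enumerates nonempty words $b_0,b_1,\dots$ over $I$, one can compute $q$ and $w$ such that the solution $\gamma$ of (9) begins with $b_0$, and $\iota(q,\gamma)$ is $b_0b_1\cdots$ with finitely many idle instructions inserted after each $b_i$.

**Proof.** For (a) it suffices to add one control state. For (b), take a universal Turing machine with a one-sided tape, started on its first cell. Arrange that, given such a program, it runs forever and passes through a special state exactly once for each $i=0,1,\dots$ in turn. At that moment the cells to the right of the head contain $b_i$, followed by a blank.

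Write the configuration after $j$ steps as a word $C_j$ of length $|C_0|+j$, where $|C_0|\ge2$ and the machine state is attached to the scanned letter. Consider the history $\#C_0\#C_1\#\cdots$. The last letter of $C_{j+1}$ is a blank. Each other letter is the *successor* of the letter in the same position of $C_j$, and is determined by that letter and its two neighbours in the history. Define the successor of $\#$ to be a blank followed by $\#$.

The transducer remembers the last two letters read. On reading a third, it writes the successor of the middle one. After a letter carrying the special state it issues the letters it reads, until it meets a letter outside $I$. At all other times it issues the idle instruction.

Start it with $\#$ and the first letter of $C_0$ in its memory, and let $w$ be the rest of $C_0\#$. Then the rest of the history solves (9). Finally, run the transducer up to the first letter of $b_0$. If $\gamma'$ is the word read so far, then $w\,h(q,\gamma')=\gamma'w'$ with $w'$ nonempty. Replace $w$ by $w'$ and $q$ by the current control state. □

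A *list of charges* is a sequence $(T_i,n_i)$, $i\ge0$, of *patterns* $T_i\in\{0,1,*\}^{i+1}$ and *orders* $n_i\in\{0,1,\dots,\infty\}$. A sequence $z\in\{0,1\}^{\mathbb N}$ *incurs* charge $i$ if $z_0\dots z_i$ agrees with $T_i$ wherever $T_i$ is not $*$. It is *feasible* if it incurs no charge of order $0$.

**Lemma 8.** There is one linear problem, with two distinguished actions $a^0\neq a^1$, in which every list of charges that admits a feasible sequence is represented by a state $u\in\Delta$, in the following sense.

There is a map $\omega\mapsto z$ from the $(-1)$-discount optimal action sequences at $u$ onto the feasible sequences. Each such $\omega$ begins with $a^{z_0}$ and satisfies
$$\rho J_\rho(\omega,c)(u)=\Phi(\rho)+\sum_{i:\ z\text{ incurs }i}\Pi_i(\rho).\tag{10}$$
The functions $\Phi$ and $\Pi_i$ do not depend on $\omega$. They are analytic on a disc around $0$, on which $\sum|\Pi_i|$ converges uniformly. If $n_i=\infty$ then $\Pi_i=0$. Otherwise $\Pi_i(\rho)=\kappa_i\rho^{n_i}+O(\rho^{n_i+1})$ with $\kappa_i>0$.

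The state can be chosen in either of two ways:

(a) as a continuous function of the list, for the product topology on lists;

(b) for a computable list, as a rational state computed from a program for the list.

**Proof.** We use eight instructions,
$$I=\{[0],\,[1],\,[*],\,[=],\,\mathsf d_0,\,\mathsf d_1,\,[+],\,[-]\},$$
with $\mathsf d_0$ idle, and the transducer of lemma 7. An action is a pair $(\gamma,\zeta)\in\Gamma\times\{0,1\}$, and $a^\zeta=([=],\zeta)$. The letters $\gamma_t$ of the actions are fed to the transducer, whose control state at time $t$ is $q_t$. The system $(N_a,\ell_a)$ will be the direct sum of two parts.

*The first part checks the letters.* Identify $\Gamma$ with $\{1,\dots,|\Gamma|\}$ and put $B=2|\Gamma|\ge16$. For a word $v=v_1v_2\dots$ let $\langle v\rangle=\sum_jv_jB^{-j}$. Starting from $p_0=1$, define
$$e_{t+1}=e_t+\langle h(q_t,\gamma_t)\rangle r_t-\langle\gamma_t\rangle p_t,\qquad p_{t+1}=p_t/B,\qquad r_{t+1}=r_tB^{-|h(q_t,\gamma_t)|}.$$
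Given $q_t$ and $\gamma_t$, the five products $ep,\ er,\ p^2,\ pr,\ r^2$ are updated linearly, by a rational matrix with entries of absolute value at most $1/B$. The difference $e_{t+1}^2-e_t^2$ is a rational linear form in these products at time $t$.

Take five coordinates for each control state. Keep the products in the group belonging to $q_t$, and zeros in the other groups. The matrices then depend only on the action, and their absolute row sums are at most $5/B<\frac12$. This part contributes $\sum_t\beta^t(e_{t+1}^2-e_t^2)$ to $W$. At $\beta=1$ this equals $e_\infty^2-e_0^2$, where
$$e_\infty=e_0+r_0\langle h(q_0,\gamma)\rangle-\langle\gamma\rangle .$$

*The second part executes the instructions.* It has registers $X,Y,R\in[0,1]$ and $m\in\{0,1\}$, all initially $0$. The instruction issued and the bit $\zeta$ of the action determine an output $o_t$ and an update as follows.

| instruction | output | update |
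|---|---|---|
| $[0],[1],[*]$ | $0$ | $Y\leftarrow(Y+\zeta)/2$; also $m\leftarrow0$ if the instruction is $[1-\zeta]$ |
| $[=]$ | $(X-Y)^2$ | $X\leftarrow(Y+\zeta)/2$, then $Y\leftarrow0$ and $m\leftarrow1$ |
| $\mathsf d_j$ | $0$ | $R\leftarrow(R+jm)/2$ |
| $[\pm]$ | $\pm R$ | $R\leftarrow0$ |

The updates are affine. So the monomials of degree at most two in the registers are updated linearly, and $o_t$ is a linear form in them. Again take one group of coordinates for each control state. Multiply the matrices by $2^{-b}$, where the integer $b$ is so large that the absolute row sums are at most $\frac12$ and $2^{-b}\le B^{-2}$. Multiply the outputs by $\varepsilon=B^{-4}/8$.

The initial values $e_0,r_0$ will lie in $[0,1]$. We divide the initial vector by $6$ to obtain $x$ with $\sum|x_i|\le1$. Then
$$6\,W(x,\omega,\beta)=\sum_t\beta^t(e_{t+1}^2-e_t^2)+\varepsilon\sum_t(2^{-b}\beta)^to_t .\tag{11}$$
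Lemma 6 now gives the linear problem. It does not depend on the list.

*Payment words.* Fix a finite order $n$ and put $s_j=(b+2)^{n-j}$ for $0\le j\le n$. Since the Vandermonde matrix is invertible, there are integers $k_j$ with
$$\sum_jk_js_j^{\,l}=0\quad(0\le l<n),\qquad\sum_jk_js_j^{\,n}>0 .$$
Choose an integer $L$ with $2^L>\max|k_j|$. The *payment word of order $n$* consists of parts $j=0,\dots,n$. Part $j$ has $(b+1)Ls_j-1\ge bLs_j$ instructions $\mathsf d_0,\mathsf d_1$, which take $R$ from $0$ to $m|k_j|2^{-bLs_j}$. They are followed by $[+]$ or $[-]$ according to the sign of $k_j$.

Since $(b+1)s_j=s_{j-1}-s_j$, these signs occur at the times $t^*-Ls_j$ for some $t^*$. So the word contributes to the last sum in (11) the amount
$$m\,(2^{-b}\beta)^{t^*}\sum_jk_j(1+\rho)^{Ls_j}.\tag{12}$$
By the binomial theorem and the choice of the $k_j$, the factor after $m$ has a zero of order exactly $n$ at $\rho=0$, with a positive leading coefficient. The payment word can be computed from $n$. The payment word of order $\infty$ is empty.

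*The initial state.* Let the block $b_i$ consist of $[=]$, the $i+1$ instructions that spell $T_i$, and the payment word of order $n_i$.

- For (a), take $\gamma^*=b_0b_1\cdots$, $q_0=q^*$, $e_0=\langle\gamma^*\rangle$ and $r_0=0$. This depends continuously on the list.
- For (b), take $q_0=q$ and $w$ from lemma 7, let $\gamma^*$ solve (9), and put $e_0=\langle w\rangle$ and $r_0=B^{-|w|}$. These data are rational.

In both cases $e_\infty=0$ for $\gamma=\gamma^*$, and $\gamma^*$ causes the blocks to be executed in turn. Idle instructions between blocks have no effect, since $R=0$ there.

*Sequences with the letters $\gamma^*$.* Let $z_i$ be the bit played at the instruction $[=]$ of block $i$. The register $Y$ records in binary the bits played during the pattern of that block. At the start of the next block it is compared with $X$. By induction on $i$, all outputs $(X-Y)^2$ vanish if and only if, for every $i$, the bits played during pattern $i$ are $z_0,\dots,z_i$. Call such a sequence *honest*. For an honest sequence, $m=1$ during payment $i$ exactly when $z$ incurs charge $i$.

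At $\beta=1$ the amounts (12) are nonnegative, and they are positive exactly when $m=1$ and the order is $0$. Hence the last sum in (11) is nonnegative at $\beta=1$, whatever the bits. Thus $6W(x,\omega,1)\ge-e_0^2$, with equality if and only if $\omega$ is honest and $z$ is feasible.

*Other sequences.* Suppose that the letters of $\omega$ first differ from $\gamma^*$ at time $t$, that is, in position $t+1$. Then $e_\infty$ is the difference of two expansions that first differ in position $t+1$. In case (b) this holds because $w\,h(q_0,\gamma)$ agrees with $\gamma^*$ in its first $t+1$ letters. As $B=2|\Gamma|$, we get $|e_\infty|\ge\frac12B^{-t-1}\ge B^{-t-2}$.

Compare $\omega$ with the sequence that has the same bits and the letters $\gamma^*$. Their outputs agree before time $t$ and are bounded by $1$ in absolute value. So at $\beta=1$ the last sum in (11) is at least $-4\cdot2^{-bt}\ge-4B^{-2t}$. Therefore
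$$6W(x,\omega,1)+e_0^2\ge B^{-2t-4}-4\varepsilon B^{-2t}>0 .$$

It follows that the $(-1)$-discount optimal sequences are exactly the honest sequences with letters $\gamma^*$ and feasible $z$. The first sum in (11) is the same for all of them, for every $\beta$, since it does not involve the bits. The second sum consists of the amounts (12) for the charges incurred, and the times of these payments do not involve the bits either. This is (10). Uniform convergence follows from $|o_t|\le1$. □

## 4. Approximation of optimal strategies

From now on we consider the problem of lemma 8. Each order of optimality will evaluate one quantifier.

**Lemma 9.** Let $k\ge1$. Let $E$ be a $\mathbf\Sigma^0_k$ subset of the Cantor space, or a $\Sigma^0_k$ set of integers. Then there is a map $\xi\mapsto u(\xi)\in\Delta$ with the following properties.

*i* For $n\ge k-1$, the only $n$-discount optimal action at $u(\xi)$ is $a^1$ if $\xi\in E$, and $a^0$ if $\xi\notin E$.

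*ii* The action $a^0$ is $(k-2)$-discount optimal at $u(\xi)$ if and only if $\xi\notin E$.

In the first case the map is continuous. In the second case it has rational values and is computable, uniformly in $k$ and a defining formula for $E$.

**Proof.** Let $s$ range over the sequences of natural numbers of length at most $k$, and call $k-|s|$ the *level* of $s$. By the definition of the classes there are sets $E_s$ with $E_\emptyset=E$ and
$$E_s=\bigcup_j\,(\text{complement of }E_{sj})\qquad(|s|<k),$$
where the sets of level $0$ are clopen in the first case and uniformly decidable in the second.

Index the coordinates of $z$ by these sequences, in a computable order with $\emptyset$ first. Put $z^*(s)=1$ if $\xi\in E_s$, and $z^*(s)=0$ otherwise. Impose the following charges:

- for $s$ of level $0$, a charge of order $0$ on $z(s)=1-z^*(s)$;
- for $s$ of positive level and each $j$, a charge of order $0$ on $z(s)=z(sj)=0$;
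- for $s$ of level $l\ge1$, a charge of order $l$ on $z(s)=1$.

Enumerate them in a computable order that does not depend on $\xi$. Insert charges of order $\infty$ so that charge $i$ involves only the first $i+1$ coordinates. Only the charges of the first kind depend on $\xi$, and they do so continuously, respectively computably. The sequence $z^*$ is feasible. Let $u(\xi)$ be the state given by lemma 8.

Let $z\ne z^*$ be feasible, and let $l$ be the lowest level on which the two differ. Then $l\ge1$. If $s$ has level $l$ and $z^*(s)=1$, then $z(sj)=z^*(sj)=0$ for some $j$, and feasibility forces $z(s)=1$. So $z\ge z^*$ on level $l$, with strict inequality somewhere. By (10), the costs $J_\rho$ of $z$ exceed those of $z^*$ by $\delta\rho^{l-1}+O(\rho^l)$ for some $\delta>0$.

Hence the $n$-discount optimal action sequences correspond exactly to the feasible $z$ that agree with $z^*$ on all levels up to $n+1$. For $n\ge k-1$ this leaves only $z^*$, which proves *i*. For $n=k-2$ only $z(\emptyset)$ remains free, and $z(\emptyset)=0$ is feasible exactly when $z^*(\emptyset)=0$. This proves *ii*. □

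A stationary strategy, possibly randomized, is said to be of class $m$ if the probability of each action is a function of class $m$ of the state.

**Theorem 10.** In the linear problem of lemma 8, for every $n\ge0$:

(a) the optimal coefficient $y_n$ is of class $n+1$ but not of class $n$;

(b) no $n$-discount optimal stationary strategy, randomized or not, is of class $n$.

In particular, stationary Blackwell optimal strategies exist, but none of them is of finite class.

**Proof.** The upper bound and the existence follow from theorem 5. Suppose that $y_n$ is of class $n$. Then so are all $y_j$ with $j\le n$. By (8), the states of $\Delta$ in which $a^0$ is $n$-discount optimal are the common zeros of finitely many functions of class $n$. So they form a $\mathbf\Pi^0_{n+1}$ set. By lemma 9*ii*, every $\mathbf\Pi^0_{n+2}$ subset of the Cantor space is a continuous inverse image of this set. This contradicts the strictness of the Borel hierarchy.

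For (b), take a $\mathbf\Sigma^0_{n+1}$ set $E$ that is not $\mathbf\Pi^0_{n+1}$. By lemma 9*i*, an $n$-discount optimal strategy chooses $a^1$ at $u(\xi)$ with probability $1_E(\xi)$. This function of $\xi$ is not of class $n$. □

**Theorem 11.** In the same problem, consider rational states $u\in\Delta$ as inputs.

(a) For every $n\ge-1$, the set of $u$ at which $a^0$ is $n$-discount optimal is $\Pi^0_{n+2}$-complete.

(b) From any sentence of first-order arithmetic one can compute a state $u$ such that the sentence is true if and only if $a^1$ is Blackwell optimal at $u$. So Blackwell optimality of an action is not an arithmetical property.

(c) There is an algorithm that, given $u$, prints an infinite sequence of actions of which all but finitely many are sensitive optimal at $u$. There is no such algorithm for $1$-discount optimality.

**Proof.** Hardness in (a) is lemma 9*ii*. For membership, note that by (7) the functions $\omega\mapsto y_j(u,\omega)$ are computable on the compact space $D^{\mathbb N}$, uniformly in $u$. So the minimum $y_{-1}(u)$ is computable.

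Suppose that $y_{-1}(u),\dots,y_n(u)$ are computable from $\emptyset^{(n+1)}$, uniformly in $u$. The set of $n$-discount optimal sequences is
$$\Omega_n=\{\omega:\ y_j(u,\omega)\le y_j(u)\text{ for all }j\le n\},$$
and it is effectively closed relative to $\emptyset^{(n+1)}$. By compactness, both of the following statements are semidecidable relative to $\emptyset^{(n+1)}$:

- no sequence in $\Omega_n$ begins with $a^0$;
- no sequence in $\Omega_n$ has $y_{n+1}(u,\omega)\le s$, for a given rational $s$.

By Post's theorem, the first gives membership in $\Pi^0_{n+2}$. The second says that $y_{n+1}(u)>s$. So $y_{n+1}(u)$ is computable from $\emptyset^{(n+2)}$, and the induction continues.

For (b), put the sentence in prenex form and apply lemma 9*i*. A Blackwell optimal action exists and is $n$-discount optimal for all $n$, so it is the action named there. The last assertion follows because the set of true sentences is not arithmetical.

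For (c), let the algorithm print at stage $i$ the first action of a sequence $\omega_i$ that minimizes $y_{-1}(u,\omega)+y_0(u,\omega)/i$ to within $i^{-2}$. A finite search finds such an action. Comparison with a $0$-discount optimal sequence gives
$$y_{-1}(u,\omega_i)\to y_{-1}(u),\qquad y_0(u,\omega_i)\le y_0(u)+1/i .$$
So every limit point of $(\omega_i)$ is $0$-discount optimal, and so is every action that is printed infinitely often.

If there were such an algorithm for $1$-discount optimality, lemma 9*i* with $k=2$ would make every $\Sigma^0_2$ set decidable in the limit. By the limit lemma every $\Sigma^0_2$ set would then be $\Pi^0_2$, which is false. □

**Remark.** The two ergodic sets are not the cause of these results. Let $\oplus$ and $\ominus$ lead, after one period, to a single absorbing state without costs. This multiplies (7) by $1-\beta$. So $n$-discount optimality on $\Delta$ becomes $(n+1)$-discount optimality, and Blackwell optimality is unchanged.

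In a linear problem the minimal finite-horizon costs and the minimal discounted costs are continuous in the state. Any scheme of successive approximations that combines finitely many of them continuously at each stage has a limit of class $1$. By theorem 10, such a scheme cannot in general reach any coefficient beyond the optimal bias. By theorem 11, allowing arbitrary finite computations at each stage does not produce $1$-discount optimal actions either. These statements do not cover idealized policy improvement on the whole simplex, where every single step already contains a limit and an exact comparison.
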